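\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\lopt}{\hat{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cu}{c_{\mathrm{up}}}
\newcommand{\cl}{c_{\mathrm{low}}}

\begin{document}

\title{Uniform Distribution of the Rounding Errors\\ of Multiplicative Restart Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the restart strategy \(\lambda_{k+1}=\lceil\rho\lambda_k\rceil\), which rounds the population size after every restart. The known bounds on its loss contain a logarithmic term that charges each rounding error with its worst possible value. The question is how these errors actually behave. It is proved that, for almost every \(\rho>4\) and every start value, blocks of consecutive errors are uniformly distributed in the unit cube, jointly with the residues of \(\lambda_k\) modulo any integer. This is an analogue, for the iterated ceiling function, of Koksma's theorem on powers modulo one. It determines the logarithmic term of the loss: its coefficient is \(-1/(2(\rho-1))\), whereas rounding only once gives \(+1/2\). For \(1<\rho\le4\) uniform distribution remains open. However, the term is shown to be negative and of logarithmic order for all \(\rho>1\) outside a set of Hausdorff dimension zero. The main proof uses a Fourier expansion whose non-oscillating terms correspond to double zeros of power series with integer coefficients.
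\end{abstract}

\section{Introduction}

An optimization algorithm that fails with a small population is commonly restarted with a larger one. The usual rule multiplies the population size \(\lambda\) by a constant \(\rho>1\) \cite{AH05}. Sch\"onenberger and Beyer \cite{SB25} analyzed this rule in a model where a run costs \(\lambda\) and succeeds exactly if \(\lambda\) reaches an unknown threshold \(\lopt\). To first order, the loss oscillates between \(\lopt/(\rho-1)\) and \((\rho+1/(\rho-1))\lopt\). The model is equivalent to online bidding, where no deterministic strategy has a better competitive ratio than doubling \cite{CKNY08}.

Population sizes are integers, and \cite{SB25} distinguishes two ways of rounding. The strategy \(\R^\times\) uses \(\lceil\lambda_0\rho^k\rceil\), while \(\R^*\) multiplies the previous rounded value and rounds again. Both receive the same upper bound, which contains a term of order \(\ln\lopt\) caused by rounding. For \(\R^*\), the plots in \cite{SB25} show gaps between the bounds and the corners of the loss function. To close these gaps, the distribution of the rounding errors along the sequence of restarts must be known.

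For \(\R^\times\) this is classical. Koksma \cite{K35} proved that, for fixed \(\lambda_0>0\), the sequence \((\lambda_0\rho^k)_k\) is uniformly distributed modulo one for almost every \(\rho>1\). Blocks of consecutive powers were treated in \cite{F63}, and sharp limit theorems in \cite{A14}. These proofs use the smooth dependence of \(\rho^k\) on \(\rho\). For \(\R^*\), in contrast, \(\lambda_k\) is a step function of \(\rho\), and each error depends on all previous ones.

The iteration behind \(\R^*\) was studied by Odlyzko and Wilf \cite{OW91} in connection with the Josephus problem. They showed that \(\lambda_k=c(\rho)\rho^k+O(1)\) with a discontinuous function \(c\), and they conjectured that the errors are equidistributed over their possible values for \(\rho=q/(q-1)\). For rational \(\rho=p/q\) in lowest terms, Andrieu, Eliahou, and Vivion \cite{AEV25} conjecture that \(\lambda_k\) is equidistributed modulo all powers of \(q\). They show that this would settle Mahler's \(3/2\) problem. What has been proved in this direction is far weaker, for example a linear lower bound on the number of different residue blocks of a given length \cite{D09}. Uniform distribution of rounding errors is known in a different setting, in which the number of steps is fixed and the average is taken over the start value; see \cite{VD02} and \cite[Chapter~9]{G16}. For a single orbit, no such result seems to be known for any set of \(\rho\) of positive measure.

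The present work proves such a result for almost every \(\rho>4\) (Theorem~\ref{th:main} and Corollary~\ref{co:ud}). Two established ideas enter the proof. Short parameter intervals are controlled by an inequality of the Lasota--Yorke type \cite{LY73}. The counting arguments adapt the method of Erd\H{o}s and Kahane for Bernoulli convolutions, a subject in which double zeros of power series also appear as an obstruction \cite{PSS00}.

Section~\ref{sec:RS} fixes the notation. Section~\ref{sec:loss} expresses the logarithmic term of the loss by the mean rounding error and gives the results that hold on the whole range \(\rho>1\). Section~\ref{sec:err} contains the proof of uniform distribution. The remaining problems are discussed in Section~\ref{sec:end}.

\section{Restart Strategies} \label{sec:RS}

Let \(\lambda_0\ge1\) be an integer and let \(\rho>1\). The two multiplicative restart strategies (RS) of \cite{SB25} are
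\begin{align}
\R^\times:\quad\lambda_k=\lceil\lambda_0\rho^k\rceil,
\qquad\qquad
\R^*:\quad\lambda_{k+1}=\lceil\rho\lambda_k\rceil .
\end{align}
In both cases \(\lambda_{k+1}=\rho\lambda_k+O(1)\) and \(\log_\rho\lambda_k=k+O(1)\). The \emph{rounding errors} of the \(\R^*\)-RS are
\begin{align} \label{eq:delta}
\delta_k:=\lambda_{k+1}-\rho\lambda_k\in[0,1).
\end{align}
Thus \(\delta_k\) is the fractional part of \(-\rho\lambda_k\).

Throughout, \(e(x):=\exp(2\pi\mathrm{i}x)\), and
\begin{align}
\M_N[X_k]:=\frac1N\sum_{k=0}^{N-1}X_k
\end{align}
is the mean over the index \(k\). Finitely many undefined initial terms are replaced by zero. The start value is fixed in all proofs. Since there are only countably many start values, the exceptional sets of \(\rho\) can be chosen independently of \(\lambda_0\).

\section{The Loss Function} \label{sec:loss}

If \(\hat k\) is the first index with \(\lambda_{\hat k}\ge\lopt\), the loss is \(\Lo(\lopt,\rho)=\sum_{k\le\hat k}\lambda_k-\lopt\). Its second-order behavior is described by the \emph{rounding coefficients}
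\begin{align}
\cu:=\limsup_{\lopt\to\infty}\frac{\Lo(\lopt,\rho)-\bigl(\rho+\frac1{\rho-1}\bigr)\lopt}{\log_\rho\lopt},
\qquad
\cl:=\liminf_{\lopt\to\infty}\frac{\Lo(\lopt,\rho)-\frac{1}{\rho-1}\lopt}{\log_\rho\lopt}.
\end{align}
A superscript indicates the strategy type. The bounds in \cite{SB25} give
\begin{align} \label{eq:old}
\cu^\times\le1,\qquad \cl^\times\ge0,\qquad \cu^*\le1,\qquad \cl^*\ge-\frac1{\rho-1}.
\end{align}

Let \(G_k:=\sum_{i<k}\lambda_i-\lambda_k/(\rho-1)\), which is \(O(k)\). Both numerators decrease on the range \(\lambda_k+1\le\lopt\le\lambda_{k+1}\). The first one equals \(G_k+O(1)\) at the left end, and the second one equals \(G_{k+1}\) at the right end. Therefore,
\begin{align} \label{eq:G}
\cu=\limsup_{k\to\infty}G_k/k,\qquad \cl=\liminf_{k\to\infty}G_k/k .
\end{align}

\subsection{The Loss Function for the \(\R^\times\)-RS}

For comparison, the following direct consequence of Koksma's theorem is recorded.

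\begin{theorem} \label{th:times}
For almost every \(\rho>1\), \(\cu^\times=\cl^\times=1/2\).
\end{theorem}

\begin{proof}
Summing the geometric series gives \(G_k=\sum_{i<k}(\lceil\lambda_0\rho^i\rceil-\lambda_0\rho^i)+O(1)\). By \cite{K35}, the summands are uniformly distributed in \([0,1)\) for almost every \(\rho\). Now apply (\ref{eq:G}).
\end{proof}

\subsection{The Loss Function for the \(\R^*\)-RS}

From here on, \(\lambda_k\) refers to the \(\R^*\)-RS. Summing (\ref{eq:delta}) gives \((\rho-1)G_k=-\lambda_0-\sum_{i<k}\delta_i\), and hence
\begin{align} \label{eq:cstar}
\cu^*=-\frac{\liminf_N\M_N[\delta_k]}{\rho-1},
\qquad
\cl^*=-\frac{\limsup_N\M_N[\delta_k]}{\rho-1}.
\end{align}

These values depend on the arithmetic of \(\rho\). For integer \(\rho\), all errors vanish. If \(\rho^2=a\rho+1\) with an integer \(a\ge1\), then
\[
\lambda_{k+2}-a\lambda_{k+1}-\lambda_k=\delta_{k+1}+\delta_k/\rho
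\]
is an integer in \((0,2)\), so that \(\delta_k\to\rho/(\rho+1)\). If \(\rho^2=a\rho-1\) with \(a\ge3\), then \(\delta_{k+1}-\delta_k/\rho\) is an integer in \((-1,1)\), so that \(\delta_k\to0\). Any general statement must therefore allow exceptions, even among irrational \(\rho\). The Erd\H{o}s--Kahane argument shows that the extreme mean errors \(0\) and \(1\) are rare.

\begin{theorem} \label{th:dim}
For all \(\rho>1\) outside a set of Hausdorff dimension zero,
\begin{align}
-\frac1{\rho-1}<\cl^*\le\cu^*<0 .
\end{align}
\end{theorem}

\begin{proof}
Let \(1<A<B\) and \(0<\eta<1/(2B+4)\). If the claim fails for \(\rho\in[A,B]\), then by (\ref{eq:cstar}) there is \(a\in\{0,1\}\) such that
\begin{align} \label{eq:extreme}
\sum_{i<k}|\delta_i-a|\le\eta^2k
\end{align}
for infinitely many \(k\). From (\ref{eq:delta}),
\begin{align}
\lambda_{i+2}-a-(\lambda_{i+1}-a)\frac{\lambda_{i+1}}{\lambda_i}
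=(\delta_{i+1}-a)-(\delta_i-a)\frac{\lambda_{i+1}}{\lambda_i}.
\end{align}
The right-hand side has modulus at most \(B+2\). Under (\ref{eq:extreme}), its modulus is less than \(1/2\) for all but at most \(2\eta k\) indices \(i\le k-2\), and whenever this happens, \(\lambda_i\) and \(\lambda_{i+1}\) determine \(\lambda_{i+2}\). The number of possible sequences \((\lambda_0,\dots,\lambda_k)\) is thus at most
\[
C\binom{k}{\lfloor2\eta k\rfloor}(2B+5)^{2\eta k}\le C\exp(h(\eta)k),
\]
where \(h(\eta)\to0\) as \(\eta\to0\). Each sequence confines \(\rho\) to an interval of length \(1/\lambda_{k-1}\le A^{1-k}\). Hence the exceptional set in \([A,B]\) has dimension at most \(h(\eta)/\ln A\). Let \(\eta\to0\).
\end{proof}

\section{The Rounding Errors of the \(\R^*\)-RS} \label{sec:err}

The aim is to show that \(\M_N[e(\lambda_kP(\rho))]\to0\) for polynomials \(P\). Section~\ref{sec:avg} bounds this mean in terms of \(1/|P'(\rho)|\). Section~\ref{sec:cut} expands \(e(\lambda_kP(\rho))\), up to a cutoff, into terms \(e(\lambda_{k-n}Q(\rho))\) whose coefficients have total modulus at most \(3.8^n\). For most of the new polynomials, \(|Q'(\rho)|\) has order \(\rho^n\), which outweighs this total. The remaining polynomials are treated in Section~\ref{sec:res}, and Section~\ref{sec:ud} combines the estimates.

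\subsection{Averages over the Restart Parameter} \label{sec:avg}

For a function \(\varphi\) with period one and mean zero, let \(\omega(\varphi):=\sup_{a<b}|\int_a^b\varphi(x)\,\mathrm{d}x|\).

\begin{theorem} \label{th:avg}
Let \(P\) be a nonconstant real polynomial. Let \(\varphi\) be a Lipschitz function with period one and mean zero, let \(\psi:[0,1]^d\to[0,1]\) be Lipschitz, and put \(\psi_k:=\psi(\delta_k,\dots,\delta_{k+d-1})\). Then, for almost every \(\rho>2\),
\begin{align} \label{eq:weighted}
\limsup_{n\to\infty}\limsup_{N\to\infty}
\left(\bigl|\M_N[\psi_k\,\varphi(\lambda_{k+n}P(\rho))]\bigr|
-\frac{\omega(\varphi)\,\M_N[\psi_k]}{(\rho-2)|P'(\rho)|}\right)\le0 .
\end{align}
In particular, for almost every \(\rho>2\),
\begin{align} \label{eq:apriori}
\limsup_{N\to\infty}\bigl|\M_N[\varphi(\lambda_kP(\rho))]\bigr|\le\frac{\omega(\varphi)}{(\rho-2)|P'(\rho)|}.
\end{align}
\end{theorem}

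\begin{proof}
Let \(\rho\) be uniformly distributed on \(J=(A,B)\), where \(A>2\) and \(p:=\inf_J|P'|>0\). Every \(\lambda_k\) is a nondecreasing, left-continuous step function of \(\rho\). The maximal subintervals of \(J\) on which \((\lambda_0,\dots,\lambda_k)\) is constant are called \emph{cells} of level \(k\). For \(k\ge1\) their length is at most \(1/\lambda_{k-1}\). Let \(\E_k\) be the conditional expectation given the cell \(I\) of level \(k\), and let \(V_k:=1/(\lambda_k|I|)\).

\emph{Short cells.} The cell \(I\) splits into at most \(\lambda_k|I|+2\) cells of level \(k+1\), and \(\lambda_{k+1}\ge A\lambda_k\) on each of them. Therefore \(\E_kV_{k+1}\le(1+2V_k)/A\), and by induction
\begin{align} \label{eq:LY}
\E_kV_{k+m}\le\frac1{A-2}+\Bigl(\frac2A\Bigr)^mV_k .
\end{align}
In particular, \(\E V_k\) is bounded. The martingale differences \(\sqrt{V_{k+1}}-\E_k\sqrt{V_{k+1}}\) are thus bounded in \(L^2\), so their means tend to zero almost surely. Jensen's inequality gives \(\E_k\sqrt{V_{k+1}}\le1+\sqrt{2/A}\sqrt{V_k}\). Summation over \(k\) now yields
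\begin{align} \label{eq:sqrtV}
\limsup_{N\to\infty}\M_N\bigl[\sqrt{V_k}\bigr]\le\frac1{1-\sqrt{2/A}}\qquad\text{almost surely.}
\end{align}

\emph{A law of large numbers.} Fix \(n\), and let \(m:=\lfloor n/2\rfloor\),
\[
\varphi_k:=\varphi(\lambda_{k+n}P(\rho)),\qquad Y_k:=\psi_k\varphi_k-\E_{k+m}(\psi_k\varphi_k).
\]
The \(Y_k\) are bounded. Since \(\lambda_{i+1}\ge2\lambda_i\) for all \(i\), the bound on the cell lengths shows that \(Y_k\) varies by at most \(C_n2^{-i}\) on each cell of level \(k+m+i\). Because \(\E_{k+m+i}Y_{k+i}=0\), it follows that \(|\E(Y_k\overline{Y_{k+i}})|\le C_n'2^{-i}\). Hence \(\E|\M_N[Y_k]|^2=O(1/N)\). By the Borel--Cantelli lemma along the squares and boundedness, \(\M_N[Y_k]\to0\) almost surely.

\emph{The conditional expectation.} The constants in this step do not depend on \(k\) or \(n\). On a cell \(I\) of level \(k+n\), the function \(\lambda_{k+n}P\) differs by \(O(\lambda_{k+n}|I|^2)=O(2^{-k})\) from an affine function whose slope has modulus at least \(p\lambda_{k+n}\). Thus
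\[
|\E_{k+n}\varphi_k|\le\omega(\varphi)V_{k+n}/p+C2^{-k}.
\]
Now apply \(\E_{k+m}\), and use (\ref{eq:LY}), the boundedness of \(\varphi\), and \(\min(x,y)\le\sqrt{xy}\). Since \(\psi_k\) varies by \(O(2^{-m})\) on cells of level \(k+m\), this gives
\begin{align}
|\E_{k+m}(\psi_k\varphi_k)|\le\frac{\omega(\varphi)\,\psi_k}{(A-2)p}
+C\Bigl(\frac2A\Bigr)^{m/2}\sqrt{V_{k+m}}+C2^{-m}+C2^{-k}.
\end{align}
Together with (\ref{eq:sqrtV}), this proves (\ref{eq:weighted}) almost everywhere on \(J\), with the denominator \((A-2)p\). Letting \(J\) shrink to \(\rho\) through intervals with rational endpoints gives (\ref{eq:weighted}). The choice \(\psi=1\) gives (\ref{eq:apriori}).
\end{proof}

\begin{corollary} \label{co:two}
For almost every \(\rho>2\), \(\ \limsup_N\bigl|\M_N[\delta_k]-\tfrac12\bigr|\le\dfrac1{8(\rho-2)}\).
\end{corollary}

\begin{proof}
The sawtooth function \(x-\lfloor x\rfloor-1/2\) has \(\omega=1/8\). Approximate it in \(L^1(0,1)\) from above and from below by periodic Lipschitz functions, subtract their means, and apply (\ref{eq:apriori}) with \(P(z)=-z\).
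\end{proof}

The next corollary limits how closely the errors approach the discontinuity of the ceiling function. Let
\begin{align}
g(x):=-\ln|2\sin\pi x|\in[-\ln2,\infty].
\end{align}
A shift-invariant probability measure \(\mu\) on \([0,1]^{\Z}\) is called a \emph{limit law} along \(N_t\to\infty\) if
\[
\M_{N_t}[\psi(\delta_k,\dots,\delta_{k+d-1})]\to\int\psi(x_0,\dots,x_{d-1})\,\mathrm{d}\mu
\]
for all \(d\) and all continuous \(\psi\). By compactness, every sequence \(N_t\to\infty\) has a subsequence along which a limit law exists.

\begin{corollary} \label{co:rec}
For almost every \(\rho>4\) and every limit law \(\mu\), the means \(\frac1n\sum_{i=1}^ng(x_{-i})\) converge \(\mu\)-almost surely to a limit that is at most \(1/6\).
\end{corollary}

\begin{proof}
It is classical that \(\int_0^1g=0\). Since \(2\sin\pi x\ge6x\) on \([0,1/6]\), the positive part satisfies
\[
\int_0^1g^+\le-2\int_0^{1/6}\ln(6x)\,\mathrm{d}x=\frac13 .
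\]
For \(R\in\mathbb N\) let \(g_R:=\min(g,R)\), \(a_R:=-\int_0^1g_R\ge0\), and \(\varphi:=g_R+a_R\). Then \(\omega(\varphi)\le\int_0^1\varphi^+\le1/3+a_R\), and \(\varphi(\delta_k)=\varphi(\rho\lambda_k)\) because \(g\) is even. Apply (\ref{eq:weighted}) with \(P(z)=z\), for all \(R\), all \(d\), and a countable uniformly dense family of functions \(\psi\). As \(\rho-2>2\), every limit law satisfies
\[
\limsup_{n\to\infty}\int\psi\,g_R(x_n)\,\mathrm{d}\mu
\le\Bigl(\frac{1/3+a_R}2-a_R\Bigr)\int\psi\,\mathrm{d}\mu\le\frac16\int\psi\,\mathrm{d}\mu .
\]
Let \(\mathcal I\) be the invariant \(\sigma\)-algebra. Averaging over \(n\) and using the ergodic theorem gives \(\int\psi\,\E_\mu(g_R(x_0)\mid\mathcal I)\,\mathrm{d}\mu\le\frac16\int\psi\,\mathrm{d}\mu\). By invariance this also holds for all shifts of \(\psi\), so \(\E_\mu(g_R(x_0)\mid\mathcal I)\le1/6\). By monotone convergence, \(g(x_0)\) is integrable and \(\E_\mu(g(x_0)\mid\mathcal I)\le1/6\). The ergodic theorem for the inverse shift completes the proof.
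\end{proof}

\subsection{Cutoff Functions and Their Fourier Expansion} \label{sec:cut}

A discontinuous function has no absolutely convergent Fourier series. Therefore, blocks of errors that come too close to \(0\) or \(1\) are suppressed. With the standard normal distribution function \(\Phi\), let
\begin{align} \label{eq:chi}
\chi_m(x):=\Phi\left(\frac2{\sqrt m}\Bigl(\frac m5-\sum_{i=1}^mg(x_i)\Bigr)\right)\qquad\text{for }x\in(0,1)^m,
\end{align}
and let \(\chi_m:=0\) elsewhere. This function is continuous on \(\mathbb R^m\) and takes values in \([0,1]\). The Fourier transform is written \(\widetilde f(\xi):=\int f(x)e(\xi\cdot x)\,\mathrm{d}x\). For real \(\rho\) and \(p\), let
\begin{align}
\Lambda_m(\rho,p):=\{\xi\in\mathbb R^m:\ \xi_1\in p+\Z,\ \ \xi_{i+1}\in\rho\xi_i+\Z\ \text{ for }1\le i<m\}.
\end{align}

\begin{theorem} \label{th:cut}
There are constants \(\gamma>0\) and \(D_1,D_2,\ldots\ge2\) such that, for all integers \(m,s\ge1\), all \(\rho>1\), and all real \(p\),
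\begin{align}
\sum_{\xi\in\Lambda_m(\rho,p)}\ \sup_{|y|_\infty\le\gamma}|\widetilde\chi_m(\xi+y)|&\le3.8^m, \label{eq:mass}\\
\sum_{\xi\in\Lambda_m(\rho,p)}|\xi|_\infty^s\,|\widetilde\chi_m(\xi)|&\le D_s^m . \label{eq:tail}
\end{align}
Furthermore, for \(k\ge m\),
\begin{align} \label{eq:expand}
e(p\lambda_k)\,\chi_m(\delta_{k-1},\dots,\delta_{k-m})=\sum_{\xi\in\Lambda_m(\rho,p)}\widetilde\chi_m(\xi)\,e(\rho\xi_m\lambda_{k-m}).
\end{align}
\end{theorem}

\begin{proof}
For \(z=a+\mathrm i\tau\) with \(a>0\), let \(w_z(x):=(2\sin\pi x)^z\) on \((0,1)\) and \(w_z:=0\) elsewhere. The two-sided Laplace transform of \(y\mapsto\Phi(y/\sigma)\) is \(\exp(\sigma^2z^2/2)/z\). Inverting it with \(\sigma^2=m/4\) gives, for every \(a>0\),
\begin{align} \label{eq:mellin}
\chi_m(x)=\frac1{2\pi}\int_{-\infty}^\infty\exp\Bigl(\frac{mz}5+\frac{mz^2}8\Bigr)\prod_{i=1}^mw_z(x_i)\,\frac{\mathrm d\tau}z .
\end{align}
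The same identity holds for the Fourier transforms.

First let \(a=1\). Then \(\int|w_z|^2=2\), \(\int|w_z'|^2=2\pi^2|z|^2\), and \(w_z\) vanishes at \(0\) and \(1\). By Parseval's identity,
\[
\sum_{\xi\in p+\Z}(1+2\xi^2)|\widetilde w_z(\xi)|^2=2+|z|^2=3+\tau^2 .
\]
By Poisson summation,
\[
\sum_{\xi\in p+\Z}\frac1{1+2\xi^2}=\frac\pi{\sqrt2}\sum_{n\in\Z}\exp(-\sqrt2\pi|n|)\,e(np)\le\frac\pi{\sqrt2}\coth\frac\pi{\sqrt2}<2.28 .
\]
The Cauchy--Schwarz inequality thus gives \(\sum_{\xi\in p+\Z}|\widetilde w_z(\xi)|\le\sqrt{2.28(3+\tau^2)}\). The same argument, applied to \(2\pi\mathrm ixw_z(x)\), bounds the corresponding sum for the derivative of \(\widetilde w_z\) by \(C\sqrt{3+\tau^2}\), uniformly in \(p\). Integrate this derivative over \([\xi-\gamma,\xi+\gamma]\). For a sufficiently small absolute constant \(\gamma\), the result is
\begin{align}
\sum_{\xi\in p+\Z}\ \sup_{|y|\le\gamma}|\widetilde w_z(\xi+y)|\le\sqrt{2.4(3+\tau^2)}\qquad\text{for all }p.
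\end{align}
Summing successively over \(\xi_m,\dots,\xi_1\) shows that the left-hand side of (\ref{eq:mass}) is at most
\[
\bigl(2\sqrt{2.4}\,\exp(1/5)\bigr)^m\cdot\frac1{2\pi}\int_{-\infty}^\infty h(\tau)^m\frac{\mathrm d\tau}{|z|},
\qquad h(\tau):=\frac{\sqrt{3+\tau^2}}2\exp\Bigl(\frac{1-\tau^2}8\Bigr).
\]
The inequality \(1+x\le\exp(x)\) with \(x=(\tau^2-1)/4\) gives \(h\le1\). Moreover, \(h(\tau)/|z|\le\exp(-\tau^2/8)\), because \(\frac{\sqrt3}2\exp(1/8)<1\). The second factor is therefore at most \(\sqrt{8\pi}/(2\pi)<1\). Since \(2\sqrt{2.4}\exp(1/5)=3.784\ldots\), this proves (\ref{eq:mass}).

Next let \(a=s+2\). The derivatives of \(w_z\) of order less than \(a\) vanish at \(0\) and \(1\), and the derivative of order \(a\) is bounded by \(C_s|z|^a\). Integration by parts gives \(\sum_{\xi\in p+\Z}(1+|\xi|)^s|\widetilde w_z(\xi)|\le C_s'|z|^a\). The function \(|z|^a|\exp(z/5+z^2/8)|\) is bounded and integrable in \(\tau\). As \(|\xi|_\infty\le\prod_i(1+|\xi_i|)\), the bound (\ref{eq:tail}) follows from (\ref{eq:mellin}).

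Finally, let \(f\) be a Lipschitz function on \(\mathbb R\) that vanishes outside \((0,1)\). Then \(f(x)=\sum_{\xi\in p+\Z}\widetilde f(\xi)e(-\xi x)\) on \([0,1]\), and the sum of the moduli of the coefficients is bounded uniformly in \(p\). Since \(\lambda_k\) is an integer, \(e(p\lambda_k)=e(\xi\lambda_k)\) for \(\xi\in p+\Z\). With (\ref{eq:delta}) this gives
\begin{align} \label{eq:onestep}
e(p\lambda_k)f(\delta_{k-1})=\sum_{\xi\in p+\Z}\widetilde f(\xi)\,e(\rho\xi\lambda_{k-1}).
\end{align}
Apply (\ref{eq:onestep}) \(m\) times with \(f=w_{1+\mathrm i\tau}\) and integrate as in (\ref{eq:mellin}). This gives (\ref{eq:expand}); the interchange of sum and integral is justified by the bounds above.
\end{proof}

\subsection{Resonant Terms of the Expansion} \label{sec:res}

The expansion (\ref{eq:expand}) will be applied to consecutive blocks of growing length. Let \(\theta:=1.01\). Fix an integer \(s\) with \(\theta^s\ge16\), put \(D:=D_s\), and fix \(\varepsilon\in(0,1/2]\) with \(D^\varepsilon\le2\). These are absolute constants.

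In this subsection, \(P\) is a real polynomial that is not an integer constant, \(L,H\ge1\) and \(A\ge4\) are integers, and \(J:=(A,A+1)\). Constants may depend on these data. The blocks are defined by
\begin{align}
n_0:=0,\qquad n_1:=L,\qquad n_{b+1}:=n_b+\lceil\varepsilon n_b\rceil,\qquad m_b:=n_b-n_{b-1}\qquad(b\ge1).
\end{align}
A \emph{word} is a finite or infinite sequence \(u=(j_1,j_2,\dots)\) of integers, and \(u|n\) is its prefix of length \(n\). Let
\begin{align}
F_u(z):=P(z)+\sum_{i\ge1}j_iz^{1-i},\qquad \xi_i(u,\rho):=\rho^{i-1}F_{u|i}(\rho).
\end{align}
Then \(\xi_1=P(\rho)+j_1\) and \(\xi_{i+1}=\rho\xi_i+j_{i+1}\). For a word \(v\) of length \(n\), let \(P_v(z):=z^nF_v(z)\). If \(n\ge1\), this is a nonconstant polynomial with \(P_v(\rho)=\rho\xi_n\).

The words of length \(n_b\) form \emph{generation} \(b\). The \emph{children} of such a word \(v\) are its extensions \(v'\) in generation \(b+1\). As \(v'\) runs through the children, the vector
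\[
\boldsymbol\xi(v',\rho):=\bigl(\xi_i(v',\rho)\bigr)_{n_b<i\le n_{b+1}}
\]
runs once through \(\Lambda_{m_{b+1}}(\rho,P_v(\rho))\). The \emph{weight} of a word is defined by
\begin{align}
W(\emptyset,\rho):=1,\qquad W(v',\rho):=W(v,\rho)\,\bigl|\widetilde\chi_{m_{b+1}}(\boldsymbol\xi(v',\rho))\bigr| .
\end{align}
Every weight is at most one, and by (\ref{eq:mass}) generation \(b\) has total weight at most \(3.8^{n_b}\).

A word is \emph{admissible} at \(\rho\in J\) if \(|\xi_i(u,\rho)|\le H\theta^i\) for all \(i\). This implies \(|j_i|\le C\theta^i\). Put \(\alpha:=A/1.02>3.9\). Termwise estimation shows that every word that is admissible at some point of \(J\) satisfies
\begin{align} \label{eq:trunc}
\sup_J\bigl|F_u^{(r)}-F_{u|n}^{(r)}\bigr|\le C_r\alpha^{-n}\qquad\text{for all }r\ge0\text{ and all prefixes }u|n.
\end{align}
The case \(n=0\) bounds each derivative of \(F_u\) uniformly in \(u\). The infinite words admissible at a given \(\rho\) form a compact set in the product topology, and \(u\mapsto F_u'(\rho)\) is continuous on this set. Each of these words satisfies \(F_u(\rho)=\lim_n\rho^{1-n}\xi_n=0\). It is called \emph{resonant} at \(\rho\) if, in addition,
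\begin{align}
F_u'(\rho)=0 .
\end{align}

The resonant words are those for which (\ref{eq:apriori}) gives no exponential gain. The following theorem shows that they carry no weight. The reason is that a prefix of length \(n\) locates a multiple zero to within \(O(\alpha^{-n})\), and that the next frequencies barely move over such a distance.

\begin{theorem} \label{th:res}
For almost every \(\rho\in J\) and every \(\eta>0\), there is a finite set \(U\) of words, each belonging to some generation, such that \(\sum_{v\in U}W(v,\rho)\le\eta\) and every word resonant at \(\rho\) has a prefix in \(U\).
\end{theorem}

\begin{proof}
Let \(r\ge2\) and \(K\ge1\) be integers, and let \(J'\subset J\) be an open interval with rational endpoints. Let \(\mathcal Z\) be the class of all pairs \((\rho,u)\) such that \(\rho\in J'\), \(u\) is resonant at \(\rho\), and
\[
F_u^{(r-1)}(\rho)=0,\qquad |F_u^{(r)}|\ge1/K\ \text{ on }J'.
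\]
For a resonant word, \(F_u\) is analytic in \(|z|>\theta\). It is not identically zero, because \(P+j_1\) is not the zero polynomial. Its zero at \(\rho\) thus has a finite order \(r\ge2\). Hence every resonant pair belongs to one of these countably many classes.

Fix a class \(\mathcal Z\). For a word \(v\) of generation \(b\), let \(\Omega_v\) be the set of all \(\rho\) such that \((\rho,u)\in\mathcal Z\) for some \(u\) with prefix \(v\). Write \(n=n_b\). If \(\rho,\rho'\in\Omega_v\), with corresponding words \(u\) and \(u'\), then the mean value theorem and (\ref{eq:trunc}) give
\begin{align} \label{eq:pin}
|\rho-\rho'|\le K\bigl|F_u^{(r-1)}(\rho')\bigr|
=K\bigl|F_u^{(r-1)}(\rho')-F_{u'}^{(r-1)}(\rho')\bigr|\le C\alpha^{-n}.
\end{align}

Choose a point \(\rho_v\) in every nonempty \(\Omega_v\). Let \((\rho,u)\in\mathcal Z\), where \(u\) has prefix \(v\), and let \(n<i\le n_{b+1}\). Since \(F_u(\rho)=F_u'(\rho)=0\), the bounds (\ref{eq:trunc}) and (\ref{eq:pin}) show that \(|F_{u|i}|+|F_{u|i}'|\le C\alpha^{-n}\) between \(\rho\) and \(\rho_v\). Differentiating \(z^{i-1}F_{u|i}(z)\) and using (\ref{eq:pin}) again yields
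\begin{align} \label{eq:freeze}
|\xi_i(u,\rho)-\xi_i(u,\rho_v)|\le C\,i\,(A+1)^i\alpha^{-2n}.
\end{align}
Here \(i\le3n/2+1\), and \((A+1)^{3/2}<\alpha^2\) for \(A\ge4\). Hence there is \(b_0\) such that (\ref{eq:freeze}) is at most \(\gamma\) for all \(b\ge b_0\).

Let \(W^*(v):=\sup_{\rho\in\Omega_v}W(v,\rho)\), with \(W^*(v):=0\) if \(\Omega_v\) is empty. A child \(v'\) of \(v\) satisfies \(\Omega_{v'}\subset\Omega_v\). For \(b\ge b_0\) and nonempty \(\Omega_v\), it follows that
\[
W^*(v')\le W^*(v)\sup_{|y|_\infty\le\gamma}\bigl|\widetilde\chi_{m_{b+1}}(\boldsymbol\xi(v',\rho_v)+y)\bigr| .
\]
All children are now evaluated at the same point \(\rho_v\), so (\ref{eq:mass}) gives \(\sum_{v'}W^*(v')\le3.8^{m_{b+1}}W^*(v)\). Only finitely many words of generation \(b_0\) have nonempty \(\Omega_v\). Therefore the sum of \(W^*\) over generation \(b\) is at most \(C\,3.8^{n_b}\).

Let \(I_v\) be the convex hull of \(\Omega_v\). By (\ref{eq:pin}),
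\begin{align}
\sum_{b\ge b_0}\int_J\ \sum_{v\text{ in generation }b}W^*(v)\mathbf 1_{I_v}(\rho)\,\mathrm d\rho
\le C\sum_{b\ge b_0}\Bigl(\frac{3.8}\alpha\Bigr)^{n_b}<\infty .
\end{align}
Consequently, for almost every \(\rho\), the total weight of the words \(v\) of generation \(b\) with \(\rho\in\Omega_v\) tends to zero as \(b\to\infty\).

Fix a \(\rho\) for which this holds in every class, and number the classes. In the \(t\)th class, choose a generation in which this total weight is at most \(\eta2^{-t}\). The words so obtained have total weight at most \(\eta\), and every word resonant at \(\rho\) has one of them as a prefix. The resonant words form a compact set, so finitely many of these prefixes suffice.
\end{proof}

\subsection{Uniform Distribution and the Exact Rounding Coefficients} \label{sec:ud}

\begin{theorem} \label{th:main}
Let \(P\) be a real polynomial that is not an integer constant. Then, for almost every \(\rho>4\),
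\begin{align}
\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}e\bigl(\lambda_kP(\rho)\bigr)=0 .
\end{align}
\end{theorem}

\begin{proof}
Fix a noninteger \(\rho>4\) for which Corollary~\ref{co:rec} holds, Theorem~\ref{th:res} holds for all \(L\) and \(H\), and (\ref{eq:apriori}) holds with \(\varphi=e\) for the polynomials \(P_v\) of all nonempty finite words. These are countably many conditions, each valid almost everywhere.

Let \(S\) be a limit point of the means. Choose \(N_t\to\infty\) along which they converge to \(S\) and a limit law \(\mu\) exists. For a bounded sequence let
\[
\|X_k\|:=\limsup_{t\to\infty}|\M_{N_t}[X_k]| .
\]
This seminorm is invariant under shifts of \(k\) and is bounded by the supremum norm. Let \(\eta>0\), and write \(W(v)=W(v,\rho)\).

\emph{Step 1: Inserting the cutoffs.} Let \(Y_b(k):=\chi_{m_b}(\delta_{k-n_{b-1}-1},\dots,\delta_{k-n_b})\). For every \(\bar b\),
\begin{align} \label{eq:cutcost}
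\|1-Y_1(k)\cdots Y_{\bar b}(k)\|\le\int\Bigl(1-\prod_{b\ge1}\chi_{m_b}(x_{-n_{b-1}-1},\dots,x_{-n_b})\Bigr)\mathrm d\mu .
\end{align}
Since \(m_b\ge\varepsilon n_b/2\), Corollary~\ref{co:rec} shows the following for \(\mu\)-almost every \(x\): once \(L\) is large enough, the mean of \(g(x_{-i})\) over every block is at most \(0.18\). By (\ref{eq:chi}), the integrand is then at most \(\sum_b\Phi(-\sqrt{m_b}/25)\). This tends to zero as \(L\to\infty\), because \(n_b\ge(1+\varepsilon)^{b-1}L\). By dominated convergence, \(L\) can be fixed such that (\ref{eq:cutcost}) is at most \(\eta\).

Next fix \(H\) with \((D^L+D)H^{-s}\le\eta\), and take \(U\) from Theorem~\ref{th:res}. Let \(\bar b\ge1\) exceed the generations of all words in \(U\).

\emph{Step 2: Expanding.} For a word \(v\) of generation \(b\le\bar b\), let
\[
T(v):=\bigl\|e\bigl(\lambda_{k-n_b}P_v(\rho)\bigr)\,Y_{b+1}(k)\cdots Y_{\bar b}(k)\bigr\|\le1 .
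\]
By Step 1, \(|S|\le T(\emptyset)+\eta\). The series (\ref{eq:expand}) converges uniformly in \(k\), so for \(b<\bar b\)
\begin{align} \label{eq:tree}
W(v)T(v)\le\sum_{v'\text{ child of }v}W(v')T(v').
\end{align}
Start with the empty word and apply (\ref{eq:tree}) repeatedly. Stop at a word as soon as it belongs to \(U\), is not admissible at \(\rho\), or has generation \(\bar b\). Then \(T(\emptyset)\) is at most the sum of \(W(v)T(v)\) over the stopped words. The words in \(U\) contribute at most \(\eta\).

\emph{Step 3: Inadmissible words.} An inadmissible child \(v'\) of an admissible word of generation \(b\) has \(|\boldsymbol\xi(v',\rho)|_\infty>H\theta^{n_b}\). By (\ref{eq:tail}), the total weight of these children is at most
\[
3.8^{n_b}D^{m_{b+1}}H^{-s}\theta^{-sn_b}.
\]
For \(b=0\) this equals \(D^LH^{-s}\). For \(b\ge1\) it is at most \(D\,2^{-n_b}H^{-s}\), since \(D^{m_{b+1}}\le D\,2^{n_b}\) and \(\theta^s\ge16\). By the choice of \(H\), the inadmissible words contribute at most \(\eta\).

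\emph{Step 4: The last generation.} The infinite admissible words without a prefix in \(U\) form a compact set that contains no resonant word. Hence \(|F_u'(\rho)|\ge2\kappa\) on this set, for some \(\kappa>0\) independent of \(\bar b\).

Each remaining stopped word \(v\) is admissible, has length \(n=n_{\bar b}\), and has no prefix in \(U\). It extends to a word of this compact set, because the further letters can be chosen with \(|\xi_i|\le1/2\). For large \(\bar b\), it follows from (\ref{eq:trunc}) that
\[
|P_v'(\rho)|=\rho^n\bigl|F_v'(\rho)+nF_v(\rho)/\rho\bigr|\ge\rho^n\bigl(2\kappa-Cn\alpha^{-n}\bigr)\ge\kappa\rho^n .
\]
No cutoff is left in \(T(v)\), so (\ref{eq:apriori}) gives \(T(v)\le1/(\kappa\rho^n)\). These words therefore contribute at most \((3.8/\rho)^n/\kappa\), which tends to zero as \(\bar b\to\infty\).

Altogether \(|S|\le3\eta\). Since \(\eta\) was arbitrary, \(S=0\).
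\end{proof}

\begin{corollary} \label{co:ud}
For almost every \(\rho>4\) and all integers \(\lambda_0,d,q\ge1\), the sequence
\begin{align}
\bigl(\delta_k,\dots,\delta_{k+d-1},\ \lambda_{k+1}\bmod q,\dots,\lambda_{k+d}\bmod q\bigr),\qquad k=0,1,2,\dots,
\end{align}
is uniformly distributed in \([0,1]^d\times(\Z/q\Z)^d\).
\end{corollary}

\begin{proof}
Fix \(\rho\) such that Theorem~\ref{th:main} holds for all nonconstant polynomials with rational coefficients. Let \(f_1,\dots,f_d\) be smooth with compact support in \((0,1)\), and let \(\beta_1,\dots,\beta_d\in\{0,1/q,\dots,(q-1)/q\}\). Applying (\ref{eq:onestep}) \(d\) times gives the absolutely convergent expansion
\[
\prod_{i=1}^df_i(\delta_{k-i})\,e(\beta_i\lambda_{k-i+1})
=\sum_{j\in\Z^d}\prod_{i=1}^d\widetilde f_i(\xi_i)\cdot e\Bigl(\lambda_{k-d}\sum_{i=1}^d(\beta_i+j_i)\rho^{d+1-i}\Bigr),
\]
where \(\xi_0=0\) and \(\xi_i=\rho\xi_{i-1}+\beta_i+j_i\). The polynomial in \(\rho\) on the right is nonconstant unless \(\beta=j=0\). Hence the means of the left-hand side tend to \(\prod_i\int f_i\) if \(\beta=0\), and to zero otherwise. Every weak limit of the empirical distributions thus agrees with the uniform distribution on \((0,1)^d\times(\Z/q\Z)^d\). This set already has mass one, so the two measures are equal.
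\end{proof}

\begin{corollary} \label{co:loss}
For almost every \(\rho>4\) and every start value,
\begin{align}
\cu^*=\cl^*=-\frac1{2(\rho-1)} .
\end{align}
More precisely, the lower and upper corners of the loss function of the \(\R^*\)-RS satisfy
\begin{align}
\Lo^*(\lopt,\rho)&=\frac{\lopt}{\rho-1}-\frac{1+o(1)}{2(\rho-1)}\log_\rho\lopt&&\text{for }\lopt=\lambda_k,\\
\Lo^*(\lopt,\rho)&=\Bigl(\rho+\frac1{\rho-1}\Bigr)\lopt-\frac{1+o(1)}{2(\rho-1)}\log_\rho\lopt&&\text{for }\lopt=\lambda_k+1 .
\end{align}
\end{corollary}

\begin{proof}
By Corollary~\ref{co:ud}, \(\M_N[\delta_k]\to1/2\). Hence \(G_k=-(1+o(1))k/(2(\rho-1))\), and the claims follow from the corner values in Section~\ref{sec:loss}.
\end{proof}

\section{Conclusion and Outlook} \label{sec:end}

For almost every \(\rho>4\), the rounding errors of \(\lambda_{k+1}=\lceil\rho\lambda_k\rceil\) have the block frequencies of independent uniform random variables, and every pattern of residues of \(\lambda_k\) occurs with its expected frequency. As a consequence, the logarithmic term of the loss is known exactly in this range.

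The two multiplicative strategy types share an upper bound in \cite{SB25}, but their second-order terms have opposite signs. By Theorems~\ref{th:times} and~\ref{th:dim}, this holds for almost every \(\rho>1\), and all four inequalities in (\ref{eq:old}) are then strict. The leading term, and with it the optimal restart parameter \(\rho=2\), is not affected.

Uniform distribution has not been proved for \(1<\rho\le4\), a range that contains the restart parameters commonly used in practice. There, only Theorem~\ref{th:dim} and, for \(\rho>2\), Corollary~\ref{co:two} are available. The restriction arises because \(\rho\) must exceed the growth rate \(3.8\) in (\ref{eq:mass}). This constant has not been optimized, but reaching all \(\rho>1\) seems to require cancellation between the terms of the expansion. It is natural to conjecture that Corollary~\ref{co:ud} holds for almost every \(\rho>1\). The proof also gives no rate of convergence and does not apply to any prescribed value of \(\rho\), so the conjectures for rational \(\rho\) in \cite{OW91,AEV25} are not settled by it.

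\end{document}
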